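# When Competitors Pool Information: A Distribution-Free Critical Mass for Platforms on Linear Cournot Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing firms can pool demand information on a platform that is open only to contributors. We study participation for any number of Cournot firms on a firm–market network, with linear demand, heterogeneous quadratic costs and unconstrained (interior) quantities. Signals are conditionally independent and need not belong to any parametric family. Suppose that markets are independent and identically distributed, and that each has at most $d\ge2$ firms. When all other firms participate, a firm holding at most a share $1/d^2$ of the information is willing to participate too, and this constant is best possible. If firms are equally informed and a second signal is useful, every platform above a critical size that depends only on $d$ attracts every outsider. If each firm also serves at most $d$ markets and the network is large, the only pure equilibria are no participation and full participation. We prove the same all-or-nothing result in the shock-detection model of Çelik, Çavdar and Pazour, with interior quantities and bounded heterogeneity in information and markets.

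## 1 Introduction

A firm that joins an information-sharing platform learns what its competitors know and gives up exclusive use of its own signal. Çelik, Çavdar and Pazour (2026), hereafter ÇÇP, formulate this tradeoff on a network of firms and markets. They analyze two firms in one market and compute examples with three firms. Their examples suggest that sparse competition favors participation, that well-informed firms are reluctant to join, and that a reluctant firm may join once the platform reaches a critical mass. How large is that mass, what does it depend on, and which platforms form in a large network?

The classical theory answers participation questions by computing equilibria under normal signals, or under other signals with linear posterior means. Its conclusions can change with the distribution (Malueg and Tsutsui, 1998), which a platform designer rarely knows. We look for answers that hold for all distributions of conditionally independent signals. Throughout, demand is linear, costs are quadratic, and quantities are unconstrained in sign.

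First, we find a sharp condition for full participation. Let markets be independent and identically distributed, with at most $d\ge2$ firms each. A firm whose information share is at most $1/d^2$ cannot gain by leaving the full platform, whatever the network, costs and distribution. Thus $n\ge d^2$ equally informed firms always sustain full participation, and $d^2$ cannot be lowered (Theorem 1). Variants cover correlated shocks and the ÇÇP model. In a single market with enough rivalry, we obtain the exact distribution-free threshold as a function of costs (Theorem 2).

Second, we determine all pure equilibria of large sparse networks. Keep the same assumption on markets, and let firms be equally informed, with a second signal adding information. Then the critical mass is bounded in terms of $d$ alone. If firms also serve boundedly many markets, no partial platform is an equilibrium of a large network (Theorem 3). The required network size does not depend on the costs or the distribution.

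Third, we prove this all-or-nothing result in the ÇÇP model, allowing bounded differences in information power and market parameters (Theorem 4).

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 state the results, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

### 2.1 *Information Sharing in One Market*

Cournot firms with constant marginal costs typically conceal information about common demand (Clarke, 1983; Gal-Or, 1985; Li, 1985). Raith (1996) unifies much of this literature. Kirby (1988) shows that quid pro quo exchange can be profitable when costs are sufficiently convex, and Vives (1990) compares exclusionary and nonexclusionary disclosure. These analyses use linear conditional expectations.

Liu and Rahimian (2026, Proposition 4.4) give an exact full-participation condition for $n$ symmetric firms with Gaussian signals in one market. Theorem 2 instead finds the threshold that is valid for every distribution at once.

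### 2.2 *Networks and Platforms*

Our market structure is that of Bimpikis, Ehsani and İlkılıç (2019), and our participation game is that of ÇÇP. Wu, He and Wang (2022) study platform participation among competing garages that know their own demand shocks. Currarini and Feri (2015) study networks of bilateral sharing agreements. Tsoy and Konstantinov (2023) and Tang et al. (2026) study data exchange in which data improve a firm's product or predictor. To our knowledge, earlier work gives neither a distribution-free participation threshold nor a classification of equilibrium platforms on large Cournot networks.

Several of our tools are standard. The Hilbert-space treatment of quadratic decision problems goes back to Radner (1962). Comparing a posterior mean with an unbiased estimator is a familiar device in statistics. The exponential decay of inverses of banded matrices is due to Demko, Moss and Smith (1984).

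## 3 Problem Definition and Formulation

### 3.1 *Supply Chain Environment*

There is a set $\mathcal F$ of $n$ firms and a finite set $\mathcal M$ of markets. Firm $i$ serves a nonempty set $M_i\subseteq\mathcal M$ at cost $c_i(\sum_jq_{ij})^2$, where $c_i\ge0$. The price in market $j$ is
$$a_j+D_j-b_j\sum_iq_{ij},\qquad b_j>0 .$$
The shocks $D_j$ are square-integrable functions of a random state $X$. Firm $i$ observes a signal $z_i$, and the signals are independent given $X$. Define the normalized shocks $\theta_j=(D_j-\mathbb ED_j)/\sqrt{b_j}$.

Two environments receive particular attention.

**Independent markets.** Here $X=(X_j)_j$, $z_i=(z_{ij})_j$, and $\theta_j$ is a function of $X_j$. The tuples $(X_j,\theta_j,(z_{ij})_{i\in\mathcal F})$ are independent and identically distributed across $j$. Their common law is otherwise arbitrary.

**Detection model (ÇÇP).** A shock occurs with probability $\omega\in(0,1)$. It hits one market, chosen with probabilities $r_j>0$, and raises its intercept by $D>0$. Firm $i$ independently detects the shock and its location with probability $p_i\in(0,1)$. There are no false alarms.

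In both environments, a firm may have information about markets that it does not serve.

### 3.2 *Information-Sharing Platform*

Firms decide simultaneously whether to join, before signals arrive. Members observe all members' signals, and outsiders observe only their own. We compare information as follows.

**Definition.** A set $S\not\ni i$ is *$k$ times as informative* as firm $i$ if every square-integrable statistic $u(z_i)$ has a *replica* $\tilde u(z_S)$ with
$$\mathbb E[\tilde u\mid X]=\mathbb E[u\mid X],\qquad \mathbb E\operatorname{Var}(\tilde u\mid X)\le \tfrac1k\,\mathbb E\operatorname{Var}(u\mid X).$$
We then say that the firm's *information share* is at most $1/(k+1)$.

Appendix A.1 verifies the following cases.

- If firms are *equally informed*, meaning that their signals have the same law given $X$, then $k=|S|$.
- If signals are data sets of conditionally i.i.d. observations, $k$ is the ratio of sample sizes, provided it is at least one.
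- For signals with additive normal noise, $k$ is the ratio of precisions, provided it is at least one.
- In the detection model, $k$ is the ratio of the platform's detection odds to the firm's odds $p_i/(1-p_i)$.

### 3.3 *Quantity Decisions*

After observing the membership and their information, firms choose square-integrable quantities. As is usual in the linear-quadratic literature, we impose no sign constraint. The quantity game then has a unique equilibrium (Appendix B).

ÇÇP require nonnegative quantities. If every edge carries positive output in the no-shock equilibrium and $D$ is small enough, their constraints are slack in every configuration. We do not treat binding constraints.

### 3.4 *Participation Decisions*

Let $\Pi_i(S)$ be firm $i$'s expected profit when the membership is $S$. For $i\notin S$, the participation gain is
$$\Delta_i(S)=\Pi_i(S\cup\{i\})-\Pi_i(S).$$
A set $S$ is an *equilibrium* if no member strictly gains by leaving and no outsider strictly gains by joining. The empty set is always an equilibrium, since joining alone changes nothing.

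## 4 Equilibrium Analysis of Full Participation

### 4.1 *Arbitrary Networks*

**Theorem 1 (The $d^2$ law).** *Let $d\ge2$. Suppose that each market of firm $i$ has at most $d$ firms, and that $S=\mathcal F\setminus\{i\}$ is $k$ times as informative as $i$. Then $\Delta_i(S)\ge0$ in each of the following cases.*

*(a) Markets are independent in the sense of Section 3.1, and $k+1\ge d^2$.*

*(b) Shocks have any joint law, and $k\ge100\chi d^2$. Here $\chi\ge1$ bounds the ratio of the largest to the smallest eigenvalue of the covariance matrix of $\mathbb E[\theta\mid z_{\mathcal F}]-\mathbb E[\theta\mid z_i]$.*

*(c) In the detection model, the odds ratio $k$ satisfies $k+1\ge\chi d^2/(1-\omega)^2$, where $\chi=\max_j(r_j/b_j)/\min_j(r_j/b_j)$.*

*In particular, with independent markets, equally informed firms and at most $d$ firms per market, full participation is an equilibrium whenever $n\ge d^2$. For each $n$ with $d\le n<d^2$, this conclusion fails for some network, costs and signals.*

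The exponent has a simple explanation. Rivals can compete away all but a fraction $1/d$ of the margin created by shared news. Profit is quadratic in that margin, so a firm may need $d^2$ units of shared news to replace one unit of exclusive news. This reasoning treats information as additive, which it generally is not. Part (a) shows that overlap between signals, nonlinear inference and cost linkages between markets never raise the threshold.

### 4.2 *The Exact Role of Costs*

**Theorem 2 (Exact threshold in one market).** *Consider one market with slope $b$, and put*
$$\alpha_l=\frac b{b+2c_l},\qquad m=\sum_{l\ne i}\alpha_l,\qquad \lambda=\frac{m\alpha_i}{1+m+\alpha_i}.$$
*Assume $m\ge1$. Then $\Delta_i(\mathcal F\setminus\{i\})\ge0$ for all shock and signal distributions in which the rivals are $k$ times as informative as $i$, if and only if*
$$k+1\ \ge\ \frac{(1+m)^2}{1+2\lambda}.$$

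The threshold rises with the firm's own cost. This agrees with ÇÇP's finding that the inefficient duopolist is the bottleneck. For two firms with zero costs, the threshold is $k=7/5$.

## 5 Equilibrium Platforms in Large Networks

A partial platform is harder to analyze, because outsiders also react when a firm joins. Their reactions depend on beliefs of every order and travel through the whole network.

### 5.1 *General Signal Distributions*

**Theorem 3 (Critical mass and all-or-nothing participation).** *For each $d\ge2$ there are numbers $k_0(d)$ and $n_0(d)$, with $k_0$ bounded by a polynomial in $d$, such that the following holds. Let markets be independent in the sense of Section 3.1, with at most $d$ firms each. Let firms be equally informed, and suppose that $\mathbb E[\theta_1\mid z_1,z_2]\ne\mathbb E[\theta_1\mid z_1]$ with positive probability.*

*(a) If $|S|\ge k_0(d)$, then $\Delta_i(S)>0$ for every $i\notin S$.*

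*(b) If each firm serves at most $d$ markets and $n\ge n_0(d)$, then the equilibria are exactly $\varnothing$ and $\mathcal F$.*

The example behind Theorem 1 shows that $k_0(d)\ge d^2-1$. In part (b), a small platform attracts firms that are far from its members, and a large platform attracts everyone. So from any nonempty membership, a sequence of strictly profitable entries leads to full participation.

Full participation need not benefit the firms. Take many separate markets with five zero-cost firms each, $b_j=1$, and standard normal shocks and signal errors. The information-dependent part of each firm's profit is $1/32$ without a platform and less than $1/36$ under full participation. Nevertheless, full participation is the only nonempty equilibrium.

### 5.2 *The Detection Model*

**Theorem 4 (All-or-nothing participation with unequal information power).** *For all $d\ge2$ and $\chi\ge1$ there is $n_1(d,\chi)$ such that the following holds in the detection model. Suppose that each market has at most $d$ firms and each firm serves at most $d$ markets. Suppose that any two of the $r_j$, any two of the $b_j$, and any two of the odds $p_i/(1-p_i)$ differ by a factor of at most $\chi$. If $n\ge n_1(d,\chi)$, the equilibria are exactly $\varnothing$ and $\mathcal F$.*

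The bound is uniform in the costs, the shock probability and the overall level of information power. With interior quantities, partial platforms like those in ÇÇP's examples therefore require a small network, high degrees or strong heterogeneity.

## 6 Summary

In the environments studied here, the critical mass of a platform is controlled by local competition and does not grow with the network. For independent, identically distributed markets, the sharp information share for remaining in the full platform is $1/d^2$, for every signal distribution. Under the hypotheses of Theorems 3(b) and 4, any nonempty equilibrium platform contains every firm.

We have not optimized $k_0$, $n_0$ or $n_1$. Their best values remain open, as does the effect of binding nonnegativity constraints.

## Appendix A: Beliefs and Information Inequalities

Random variables are centered and square integrable, with inner product $\langle Y,Y'\rangle=\mathbb E[Y^\top Y']$. Fix $i$ and $S\not\ni i$. Let $T,P,Q,J$ be the conditional expectations given $X$, $z_i$, $z_S$ and $z_{S\cup\{i\}}$, respectively. On the range $\mathcal L$ of $T$, define
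$$K=TP,\qquad K_U=TU,\qquad N_U=I-K_U\qquad(U\in\{Q,J\}).$$
These operators are self-adjoint, with $0\le K\le K_J\le I$ and $0\le K_Q\le K_J$. They need not commute.

If $Y$ and $Y'$ are functions of disjoint sets of signals, conditional independence gives $\langle Y,Y'\rangle=\langle TY,TY'\rangle$. In particular, $Qu=QTu$ for $u=u(z_i)$, and $P(I-Q)\varphi=PN_Q\varphi$ for $\varphi\in\mathcal L$.

### A.1 *Replicas*

For equally informed firms, average $u(z_l)$ over $l\in S$.

For data sets of sizes $N_0\le N$, average $u$ over all ordered subsamples of size $N_0$. The variance of this U-statistic is at most $N_0/N$ times that of its kernel (Hoeffding, 1948). Apply this bound conditionally on $X$.

For normal noise, add independent noise to the platform's statistic to match the firm's precision, apply $u$, and integrate out the added noise. Given $X$, this multiplies the variance of the Hermite component of degree $t\ge1$ by $k^{-t}$.

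In the detection model, subtract a constant so that $u=0$ without a detection. Write $p=p_i$ and let $p_Q$ be the platform's detection probability. Apply $(p/p_Q)u$ to the platform's report. This preserves the conditional mean and multiplies the conditional variance by $p(1-p_Q)/(p_Q(1-p))$.

### A.2 *The Sharp Inequality*

For $\lambda\ge0$, let $O_\lambda=I+\lambda P(I-Q)P$. Note that $\|O_\lambda^{-1}\|\le1$.

**Lemma 1.** *Let $S$ be $k$ times as informative as $i$. Let $m\ge1$, $0\le\lambda\le1$ and $(1+m)^2\le(k+1)(1+2\lambda)$. Then for every $\varphi\in\mathcal L$,*
$$\big\|O_\lambda^{-1}P\big(\varphi+m(I-Q)\varphi\big)\big\|\le\|J\varphi\|.$$

*Proof.* Let $y$ be the variable on the left, and let $u=O_\lambda^{-1}y$, a function of $z_i$. Put $\mu=Tu$, $\sigma^2=\|u-\mu\|^2$ and $\varepsilon=\|\mu-Q\mu\|^2$. With a replica $\tilde u$, define
$$\bar u=\frac{u+k\tilde u}{k+1},\qquad Y=(1+m)\bar u-mQu.$$
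Then $JY=Y$ and $TY=T(u+m(I-Q)u)$. Hence
$$\|y\|^2=\langle O_\lambda u,y\rangle=\langle u+m(I-Q)u,\varphi\rangle=\langle Y,J\varphi\rangle.$$
It suffices to show that $\|Y\|\le\|O_\lambda u\|=\|y\|$.

Conditional independence gives
$$\|\bar u\|^2\le\|\mu\|^2+\frac{\sigma^2}{k+1},\qquad\langle\tilde u,Qu\rangle=\|\mu\|^2,\qquad\langle u,Qu\rangle=\|Qu\|^2=\|\mu\|^2-\varepsilon .$$
Therefore
$$\|Y\|^2\le\|\mu\|^2+\frac{(1+m)^2}{k+1}\sigma^2+\Big(\frac{2m(1+m)}{k+1}-m^2\Big)\varepsilon,$$
whereas
$$\|O_\lambda u\|^2\ge\|u\|^2+2\lambda\|(I-Q)u\|^2=\|\mu\|^2+(1+2\lambda)\sigma^2+2\lambda\varepsilon .$$
The coefficients of $\sigma^2$ are ordered by hypothesis. The coefficients of $\varepsilon$ are ordered because
$$m^2+2\lambda-\frac{2m(1+2\lambda)}{1+m}=\frac{(m-1)(m^2+2m-2\lambda)}{1+m}\ge0.\qquad\square$$

### A.3 *Estimates Relative to the Information Gained*

For $\varphi\in\mathcal L$, let $\varrho_\varphi$ be its spectral measure for $K$. Define the seminorms
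$$g(\varphi)=\|(J-P)\varphi\|,\qquad s(\varphi)^2=\int\kappa(1-\kappa)\,d\varrho_\varphi,\qquad \nu(\varphi)^2=\int\frac{\kappa}{1-\kappa}\,d\varrho_\varphi .$$
Thus $g$ measures the information gained by joining, and $s(\varphi)=\|P\varphi-K\varphi\|$ is the noise in the firm's estimate. The value $\nu=\infty$ is allowed. If $\nu(\psi)<\infty$, Cauchy–Schwarz gives
$$\big|\|P(\varphi+\psi)\|^2-\|P\varphi\|^2\big|\le2s(\varphi)\nu(\psi)+\nu(\psi)^2.\tag{1}$$

**Lemma 2.** *Let $S$ be $k\ge1$ times as informative as $i$. For $\varphi\in\mathcal L$ and $U\in\{Q,J\}$:*

*(i) $K_J\ge2K(I+K)^{-1}$, and $s(\varphi)\le\sqrt2\,g(\varphi)$.*

*(ii) $g(K\varphi)\le s(\varphi)\le\nu(\varphi)$, $\|K\varphi\|\le\nu(\varphi)$, and $g(K_J\varphi)\le3g(\varphi)$.*

*(iii) $\nu(N_U\varphi)\le3g(\varphi)/\sqrt k$.*

*Proof.* (i) Let $u=P(I+K)^{-1}\varphi$ and $Y=u+\tilde u$. Then
$$\|Y\|^2\le4\|Tu\|^2+2\|u-Tu\|^2=\langle\varphi,2K(I+K)^{-1}\varphi\rangle=\langle Y,\varphi\rangle.$$
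The first claim follows from $\|J\varphi\|^2\ge2\langle Y,\varphi\rangle-\|Y\|^2$. It gives $K_J-K\ge K(I-K)/2$, which is the second claim.

(ii) We have $g(K\varphi)^2\le\langle K\varphi,(I-K)K\varphi\rangle\le s(\varphi)^2$. The two bounds by $\nu$ follow by comparing integrands. Finally, $\|(K_J-K)\varphi\|\le g(\varphi)$ because $0\le K_J-K\le I$. So $g(K_J\varphi)\le(\sqrt2+1)g(\varphi)$.

(iii) Take $\psi\in\mathcal L$, and put $u=P\psi$, $\mu=K\psi$ and $\rho=\tilde u-U\mu$. By orthogonality,
$$\|\rho\|^2+\|(I-U)\mu\|^2=\|\tilde u-\mu\|^2\le s(\psi)^2/k.$$
The same argument gives $\|(I-U)K\varphi\|\le s(\varphi)/\sqrt k$. Since $T\rho=N_U\mu$ and $J\rho=\rho$,
$$\langle K\psi,N_U\varphi\rangle=\langle\rho,(J-P)\varphi\rangle+\langle\rho,P\varphi-K\varphi\rangle+\langle(I-U)\mu,(I-U)K\varphi\rangle .$$
By Cauchy–Schwarz and (i), this is at most
$$\frac{s(\psi)}{\sqrt k}\Big(g(\varphi)+\sqrt{1+1/k}\;s(\varphi)\Big)\le\frac{3s(\psi)g(\varphi)}{\sqrt k}.$$
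Choose $\psi=((1+\epsilon)I-K)^{-1}N_U\varphi$. Then $s(\psi)^2\le\langle K\psi,N_U\varphi\rangle$, so the latter is at most $9g(\varphi)^2/k$. It increases to $\nu(N_U\varphi)^2$ as $\epsilon\downarrow0$. $\square$

### A.4 *The Detection Model*

Write $X=0$ for no shock and $X=j$ for a shock in market $j$. Then $\mathcal L=\mathcal L_1\oplus\mathcal L_2$, where $\mathcal L_1$ consists of the centered functions vanishing at $0$, and $\mathcal L_2$ is spanned by $\mathbf 1\{X\ne0\}-\omega$. By Bayes' rule, the operator $K$ of a signal with detection probability $p$ acts on these spaces as the scalars
$$p\qquad\text{and}\qquad \frac{p(1-\omega)}{1-\omega p}.$$
With $\beta=\operatorname{diag}(b_j^{-1/2})$, the two components of $\theta$ have covariance matrices
$$\Sigma_1=\omega D^2\beta(\operatorname{diag}r-rr^\top)\beta,\qquad\Sigma_2=\omega(1-\omega)D^2\beta rr^\top\beta .$$

On $\mathcal L_a$, let $\kappa,\kappa_Q,\kappa_J$ be the values of $K,K_Q,K_J$. Put $\gamma_a=\kappa_J-\kappa$ and $w_a=\kappa(1-\kappa_Q)$. Let $p,p_Q,p_J$ be the three detection probabilities and $k$ the odds ratio. Since $p_J-p=p_Q(1-p)$,
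$$\gamma_1=kw_1,\qquad\gamma_2=k\,\frac{1-\omega p_Q}{1-\omega p_J}\,w_2\ge kw_2.\tag{2}$$
Also,
$$\frac{(1-\omega)w_2}{w_1}=\frac{(1-\omega)^2}{(1-\omega p)(1-\omega p_Q)}\in[(1-\omega)^2,1].$$
Hence $\bar\Sigma=w_1\Sigma_1+w_2\Sigma_2$ satisfies
$$(1-\omega)^2\operatorname{diag}(r_j/b_j)\le\frac{\bar\Sigma}{w_1\omega D^2}\le\operatorname{diag}(r_j/b_j).\tag{3}$$

## Appendix B: Equilibrium Quantities

Put $x_{lj}=\sqrt{b_j}\,q_{lj}$, and let $\pi_j$ be the price divided by $\sqrt{b_j}$. Firm $l$'s cost is $x_l^\top C_lx_l$ with $C_l$ positive semidefinite. Let $A_l=(I+2C_l)^{-1}$ on $\mathbb R^{M_l}$, extended by zero. Then $0\le A_l\le E_l$, where $E_l$ is the coordinate projection onto $M_l$.

Let $P_l$ be conditional expectation given the information available to firm $l$. Its objective is strictly concave, and its first-order condition is $x_l=A_lP_l\pi$. Mean quantities do not depend on the membership and contribute a constant to profit, so we center all variables. Equilibrium then requires
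$$\Big(I+\sum_lA_lP_l\Big)\pi=\theta.$$
This operator is self-adjoint and at least $I$, so there is a unique solution.

For our fixed firm $i$, write $A=A_i$, $G=(A+A^2)/2$, and $W=I+A^{-1}\ge2I$ on $\mathbb R^{M_i}$. Up to the constant, its profit is
$$\tfrac12\langle x_i,Wx_i\rangle=\langle P_i\pi,GP_i\pi\rangle.$$

Partition the firms into groups, namely the platform and the individual outsiders. For a group $\Gamma$, let $A_\Gamma=\sum_{l\in\Gamma}A_l$ and $K_\Gamma=TP_\Gamma$, and define
$$\varphi_\Gamma=(I+A_\Gamma)^{-1}\Big(\theta-\sum_{\Gamma'\ne\Gamma}A_{\Gamma'}TP_{\Gamma'}\pi\Big).$$
Conditional independence gives $P_\Gamma\pi=P_\Gamma\varphi_\Gamma$. Consequently,
$$T\pi=\theta-\sum_{\Gamma'}A_{\Gamma'}K_{\Gamma'}\varphi_{\Gamma'}=\big(I+A_\Gamma(I-K_\Gamma)\big)\varphi_\Gamma.\tag{4}$$
Put $h(A,t)=tA(I+(1-t)A)^{-1}$. By (4), the conditional mean of a group's supply is $h(A_\Gamma,K_\Gamma)T\pi$. Let $\Xi$ be the sum of these operators over the groups other than $\Gamma$, and let $\Lambda=(I+\Xi)^{-1}$. Then (4) gives two equivalent equations:
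$$(I+\Xi+A_\Gamma)\varphi_\Gamma+\Xi A_\Gamma(I-K_\Gamma)\varphi_\Gamma=\theta,\qquad(I+A_\Gamma)\varphi_\Gamma-(I-\Lambda)A_\Gamma K_\Gamma\varphi_\Gamma=\Lambda\theta.\tag{5}$$

**Lemma 3.** *For a positive semidefinite matrix $\Xi$, let*
$$\mathcal Y(\Xi,t)=(I+(1-t)A)^{-1}(I+\Xi+h(A,t))^{-1}.$$
*Then $\mathcal Y^\top G\mathcal Y$ is nondecreasing in $t\in[0,1]$ in the semidefinite order.*

*Proof.* The vector $\xi=\mathcal Yx$ solves $(I+A)\xi-t(I-\Lambda)A\xi=\Lambda x$, with $\Lambda=(I+\Xi)^{-1}$. Restrict this equation to $M_i$ and put $y=W^{1/2}A\xi$. Then
$$(I-tV)y=W^{-1/2}(\Lambda x)_{M_i},\qquad V=W^{-1/2}(I-\Lambda)_{M_iM_i}W^{-1/2}.\tag{6}$$
Since $0\le V\le I/2$, the quantity $\xi^\top G\xi=|y|^2/2$ is nondecreasing in $t$. $\square$

Below, $B=\sum_{l\in S}A_l$.

## Appendix C: Proofs for Full Participation

Let $S=\mathcal F\setminus\{i\}$ and $R=(I+B)^{-1}$. The rivals jointly supply $(I-R)U(\theta-x_i)$, where $U=J$ if $i$ participates and $U=Q$ otherwise. On $M_i$, firm $i$'s first-order condition is
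$$Wx_i-(I-R)P_iUx_i=P_i\big(\theta-(I-R)U\theta\big).$$
Choose a basis of $\mathbb R^{M_i}$ that is orthonormal for $W$ and orthogonal for $I-R$. Profit is half the sum of the squared norms of the coordinates of $x_i$ in this basis.

For a basis vector $v$, put
$$t=v^\top(I-R)v\in[0,\tfrac12],\quad\lambda=\frac t{1-t},\quad\hat v=Rv,\quad Z=\hat v^\top\theta,\quad Z'=(v-\hat v)^\top\theta .$$
The corresponding coordinate is $JZ/(1-t)$ if $i$ participates. Otherwise it is $O_\lambda^{-1}P(Z+(I-Q)Z')/(1-t)$. Hence $\Delta_i(S)\ge0$ if, for every basis vector,
$$\big\|O_\lambda^{-1}P(Z+(I-Q)Z')\big\|\le\|JZ\|.\tag{7}$$
When $i$ serves one market, (7) is also necessary.

### C.1 *Proof of Theorem 1*

We have $(I+\sum_{l\ne i}E_l)^{-1}\le R\le I$, and $v$ is supported on $M_i$. Therefore
$$\rho:=v^\top Rv/|v|^2\in[1/d,1],\qquad|v-\hat v|\le|v|\le d|\hat v|.$$

**(a)** Let $\vartheta=\theta_1$. Lemma 1, with $\lambda=0$, gives $\|P(\vartheta+m(I-Q)\vartheta)\|\le\|J\vartheta\|$ at $m=d-1$. The inequality is immediate at $m=0$, so by convexity it holds at $m=1/\rho-1$.

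Write $\hat v=\rho v+v^\perp$ with $v^\perp\perp v$. The projections act separately and identically on the independent markets. Thus
$$\begin{aligned}\|P(Z+(I-Q)Z')\|^2&=\sum_j\|\hat v_jPQ\vartheta+v_jP(I-Q)\vartheta\|^2\\&=\rho^2|v|^2\big\|P\big(\vartheta+(\tfrac1\rho-1)(I-Q)\vartheta\big)\big\|^2+|v^\perp|^2\|PQ\vartheta\|^2\\&\le|\hat v|^2\|J\vartheta\|^2=\|JZ\|^2 .\end{aligned}$$
This implies (7).

**(b)** The eigenvalue condition gives $g(Z')\le\sqrt\chi\,d\,g(Z)$. By Lemma 2(iii), $\nu(N_QZ')\le0.3\,g(Z)$. By (1) and Lemma 2(i),
$$\|P(Z+N_QZ')\|^2\le\|PZ\|^2+(0.6\sqrt2+0.09)g(Z)^2\le\|JZ\|^2 .$$

**(c)** On $\mathcal L_a$, the variable $Z+N_QZ'$ has coefficient vector $\kappa_Q\hat v+(1-\kappa_Q)v$. Convexity and (2) give
$$\|JZ\|^2-\|P(Z+N_QZ')\|^2\ge\sum_{a=1,2}\big[(\gamma_a+w_a)\hat v^\top\Sigma_a\hat v-w_av^\top\Sigma_av\big]\ge(k+1)\hat v^\top\bar\Sigma\hat v-v^\top\bar\Sigma v.$$
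This is nonnegative by (3) and $|v|\le d|\hat v|$.

**Sharpness.** Let firm $i$ share one market with $d-1$ zero-cost firms, and give every other firm its own market. Let the $\theta_j$ be independent standard normals. Each firm observes each of them with independent normal noise of precision $\tau$.

Here $Z'=(d-1)Z$. The operators $K,K_Q,K_J$ multiply $Z$ by
$$\kappa=\frac\tau{1+\tau},\qquad\kappa_Q=\frac{(n-1)\tau}{1+(n-1)\tau},\qquad\kappa_J=\frac{n\tau}{1+n\tau}.$$
The squared ratio of the left side of (7) to the right side is
$$\frac\kappa{\kappa_J}\left(\frac{1+(d-1)(1-\kappa_Q)}{1+\lambda(1-\kappa\kappa_Q)}\right)^2\longrightarrow\frac{d^2}{n(1+\lambda)^2}\qquad(\tau\to0).$$
Since $\lambda\to0$ as $c_i\to\infty$, this exceeds one for suitable parameters whenever $n<d^2$. $\square$

### C.2 *Proof of Theorem 2*

Now $R=1/(1+m)$ and $W=1+1/\alpha_i$. So $Z'=mZ$, and $\lambda$ in (7) has the value stated in the theorem. Sufficiency is Lemma 1.

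For necessity, note that $\lambda\le m/(2+m)$, so the threshold for $k$ is at least $7/5$. It therefore suffices to treat $k\ge1$ below the threshold.

Let $X_1,X_2,\epsilon,\epsilon'$ be independent centered normals with variances $1/\tau,\ \tau,\ 1,\ 1/k$. The state is $(X_1,X_2)$. Firm $i$ observes $u=X_1+X_2+\epsilon$. One rival observes $(X_1,X_2+\epsilon')$, and the others observe nothing. By Appendix A.1, the rivals are $k$ times as informative as $i$. Put
$$t_0=\frac{k\tau}{1+k\tau},\qquad a=\frac{1+m-mt_0}{k+1},\qquad\theta=X_1+a(k+1+1/\tau)X_2 .$$
Then $Qu=X_1+t_0(X_2+\epsilon')$ and
$$J\theta=X_1+a\big[(X_2+\epsilon)+k(X_2+\epsilon')\big].$$
It follows that $TJ\theta=T(u+m(I-Q)u)$. Hence $y=O_\lambda^{-1}P(\theta+m(I-Q)\theta)$ satisfies $\langle O_\lambda u,y\rangle=\|J\theta\|^2$.

As $\tau\to0$, we have $\|(I-Q)u\|\to1$ and $\|P(I-Q)u\|=\|(I-Q)u\|^2/\|u\|\to0$. Therefore
$$\|J\theta\|^2-\|O_\lambda u\|^2\longrightarrow\frac{(1+m)^2}{k+1}-1-2\lambda>0 .$$
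For small $\tau$, Cauchy–Schwarz gives $\|y\|>\|J\theta\|$. So (7) fails. $\square$

## Appendix D: Proofs for Large Networks

In D.1–D.3, assume the hypotheses of Theorem 3. Fix $i\notin S$ and $k=|S|\ge1$. The letter $C$ denotes positive constants depending only on $d$.

For a vector $\varphi$, let $g[\varphi]=\sup_{|v|=1}g(v^\top\varphi)$. Define $s[\varphi]$ and $\nu[\varphi]$ in the same way, and put $\|\varphi\|_*=\sup_{|v|=1}\|v^\top\varphi\|$. By assumption, $g_0:=g(\theta_1)=g[\theta]>0$.

Every outsider has the same operator $K$. Put
$$H(\zeta)=\sum_{l\notin S\cup\{i\}}h(A_l,\zeta).$$

### D.1 *Bounds Independent of Network Size*

Let $\eta=1/(8d)$ and $\mathbb D=\{\zeta\in\mathbb C:|\zeta-\frac12|\le\frac12+\eta\}$. Call a matrix function *regular* if it is holomorphic near $\mathbb D$ and has norm at most $C$ on $\mathbb D$. We complexify spaces and seminorms where needed.

**Lemma 4.** *(i) If $F$ is regular, then $F(K)$ increases each of $g[\cdot]$, $s[\cdot]$, $\nu[\cdot]$ and $\|\cdot\|_*$ by a factor of at most $C$.*

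*(ii) Let $\hat B=\sum A_l$ and $\hat H=\sum h(A_l,\cdot)$, with sums over disjoint sets of firms. Then $\hat H(\zeta)/\zeta$ and $F=(I+\hat B+\hat H)^{-1}$ are regular. Moreover, $g(v^\top F(K)\theta)\ge g_0/C$ for every real unit vector $v$.*

*Proof.* (i) On $\partial\mathbb D$, the resolvent $(\zeta-K)^{-1}$ has norm at most $1/\eta$ for $s$, $\nu$ and $\|\cdot\|$. For $g$, use
$$(\zeta-K)^{-1}=\zeta^{-1}\big(I+K(\zeta-K)^{-1}\big)$$
and Lemma 2(i)–(ii), which give the bound $\eta^{-1}(1+\sqrt2/\eta)$. A constant matrix increases each vector seminorm by at most its operator norm. Now apply Cauchy's formula $F(K)=\frac1{2\pi\mathrm i}\oint F(\zeta)(\zeta-K)^{-1}d\zeta$.

(ii) For $\alpha\in[0,1]$ and $\zeta\in\mathbb D$, we have $|1+\alpha-\alpha\zeta|\ge7/8$ and $|\zeta|^2\le\operatorname{Re}\zeta+2\eta$. Hence $|h(\alpha,\zeta)|\le2$, $|h(\alpha,\zeta)/\zeta|\le2$, and
$$\operatorname{Re}h(\alpha,\zeta)=\frac{\alpha[(1+\alpha)\operatorname{Re}\zeta-\alpha|\zeta|^2]}{|1+\alpha-\alpha\zeta|^2}\ge-4\eta .$$
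The matrix $h(A_l,\zeta)$ is normal and supported on $M_l$, and $\sum_lE_l\le dI$. So $\|\hat H/\zeta\|\le2d$, $\|F^{-1}\|\le3d$, and the Hermitian part of $F^{-1}$ is at least $I/2$. Thus $\|F\|\le2$.

Put $f=v^\top Fv$. Then $\operatorname{Re}f\ge|Fv|^2/2\ge1/C$, so $1/f$ is regular. Independence of the markets, Cauchy–Schwarz and (i) give
$$g(v^\top F(K)\theta)^2=\sum_jg\big((v^\top F)_j(K)\theta_1\big)^2\ge g(f(K)\theta_1)^2\ge g_0^2/C.\qquad\square$$

The platform is described by $(\hat B,\hat H,U)=(A+B,H,J)$ if $i$ joins, and by $(B,H+h(A,\cdot),Q)$ otherwise. In either case, let $\varphi$ be its vector in (5). Put $\hat R=(I+\hat B+\hat H)^{-1}$ and $e=\varphi-\hat R(K)\theta$.

**Lemma 5.** *If $k\ge C$, then*
$$g[\varphi]\le Cg_0,\qquad g[e]+\nu[e]\le Cg_0/\sqrt k.$$
*The same bounds hold if $k$ is bounded by a function of $d$ and every firm serves at most $d$ markets.*

*Proof.* All matrix functions here are evaluated at $K$. By (5), $e=-\hat R\hat H\hat BN_U\varphi$. The function $\hat R\hat H\hat B$ is $\zeta$ times a regular function. So Lemmas 2 and 4 give
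$$g[e]+\nu[e]\le Cg[\varphi]/\sqrt k.$$
Since $g[\varphi]\le Cg_0+g[e]$, the first case follows.

In the second case, it remains only to bound $g[\varphi]$. Let $\hat\Lambda=(I+\hat H)^{-1}$. Equation (5) gives
$$(I+\hat B)e-(I-\hat\Lambda)\hat BK_Ue=\rho,\qquad\rho:=-(I-\hat\Lambda)\hat BN_U\hat R\theta.\tag{8}$$
The function $I-\hat\Lambda$ is $\zeta$ times a regular function, so $\|\rho\|_*\le Cg_0$ by Lemmas 2 and 4.

Pair (8) with $\hat BK_Ue$. Using $I-\hat\Lambda\le I$ and $K_U^2\le K_U$, we obtain $\langle\hat BK_Ue,e\rangle\le\langle\hat BK_Ue,\rho\rangle$. Hence
$$\|\hat B^{1/2}K_U^{1/2}e\|\le\|\hat B^{1/2}\rho\|\le(\operatorname{tr}\hat B)^{1/2}\|\rho\|_*\le Cg_0,$$
because $\operatorname{tr}\hat B\le(k+1)d$. Substitution into (8) gives $g[e]\le\|e\|_*\le Cg_0$. Thus $g[\varphi]\le Cg_0$. $\square$

### D.2 *Proof of Theorem 3(a)*

Let $\varphi$ and $\varphi'$ be the platform's vectors with and without $i$. By Lemma 5,
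$$\varphi=\mathcal Y(H(K)+B,1)\theta+e,\qquad g[e]+\nu[e]\le Cg_0/\sqrt k .$$
When $i$ stays out, (4) gives its vector as $\varphi_i=(I+A(I-K))^{-1}(I+BN_Q)\varphi'$. By Lemmas 2, 4 and 5,
$$\varphi_i=\mathcal Y(H(K)+B,K)\theta+e_i,\qquad\nu[e_i]\le Cg_0/\sqrt k .$$

The participation gain is
$$\Delta_i(S)=\|G^{1/2}(J-P)\varphi\|^2+\Big(\|G^{1/2}P\varphi\|^2-\|G^{1/2}P\varphi_i\|^2\Big).$$
Expand in an eigenbasis of $G$. By Lemma 4(ii), the first term is at least $g_0^2\operatorname{tr}G/C$ once $k\ge C$.

If $e$ and $e_i$ are omitted, the term in parentheses is nonnegative. This follows from Lemma 3, applied at each spectral value of $K$. Both main terms have $s[\cdot]\le Cg_0$. So by (1), restoring the errors changes the term by at most $Cg_0^2\operatorname{tr}G/\sqrt k$. Therefore
$$\Delta_i(S)\ge g_0^2\operatorname{tr}G\,\Big(\frac1C-\frac C{\sqrt k}\Big)>0$$
for $k\ge k_0(d)$. The proof used a fixed number of estimates, each with a constant polynomial in $d$. So $k_0$ is polynomially bounded. $\square$

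### D.3 *Proof of Theorem 3(b)*

For $n>k_0$, part (a) shows that $\mathcal F$ is an equilibrium and that no other set of size at least $k_0$ is one. It remains to find an outsider who strictly gains when $1\le k<k_0$.

Call two markets adjacent if some firm serves both. Let $\Omega$ be the set of markets served by $S$. Since degrees are bounded, for each $\ell\ge1$ and all $n$ large in terms of $d$ and $\ell$, some firm $i$ has $\operatorname{dist}(M_i,\Omega)\ge\ell$. Fix such a firm.

Put $\Lambda=(I+H)^{-1}$ and $\tau=1/(18d^2)$. The bounds in the proof of Lemma 4 give $\|I-\tau(I+H)\|^2\le1-\tau/2$ on $\mathbb D$. In the series
$$\Lambda=\tau\sum_{t\ge0}\big(I-\tau(I+H)\big)^t,$$
the terms with $t<\ell$ have zero $(M_i,\Omega)$ block. Hence
$$\|\Lambda_{M_i\Omega}(\zeta)\|\le C\delta\quad\text{on }\mathbb D,\qquad\delta:=\exp(-\ell/C).\tag{9}$$

Treat the mean supply of $S$ as a change in demand, by setting
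$$\theta_{\rm in}=\theta-BK_J\varphi,\qquad\theta_{\rm out}=\theta-BK_Q\varphi'.$$
Let $V$ be as in (6), with $\Lambda=\Lambda(K)$. Put $y=W^{1/2}A\varphi$ and $y'=W^{1/2}A\varphi_i$. The rows of $B$ in $M_i$ vanish, so (4) gives
$$(I-VK_J)y=f:=W^{-1/2}(\Lambda\theta_{\rm in})_{M_i},\qquad(I-VK)y'=f':=W^{-1/2}(\Lambda\theta_{\rm out})_{M_i}.$$
Moreover, $2\Delta_i(S)=\|Jy\|^2-\|Py'\|^2$.

Define $y''=(I-VK)^{-1}f$ and $w=\|W^{-1/2}\|$. For vectors indexed by $M_i$, let $g(\cdot),s(\cdot),\nu(\cdot)$ denote the root sum of squares over coordinates. These differ from the bracketed seminorms by a factor of at most $\sqrt d$.

*Step 1: information has positive value when the members' supply is fixed.* Let $\Psi=K_J-K$ and $F=(I-VK)^{-1}V$. Then $0\le F\le I$, $F$ commutes with $K$, and $y''=y-F\Psi y$. Thus
$$\|Jy\|^2-\|Py''\|^2=g(y)^2+2\langle KFy,\Psi y\rangle-\|K^{1/2}F\Psi y\|^2 .$$
Since $0\le\Psi\le I-K$, we have $\|K^{1/2}F\Psi^{1/2}\|^2\le\|K(I-K)F^2\|\le1/4$. The subtracted term is therefore at most $g(y)^2/4$.

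By Lemma 2(i), $\Psi=\Psi_0+\Psi_1$, where
$$\Psi_0=K(I-K)(I+K)^{-1},\qquad0\le\Psi_1\le(I-K)(I+K)^{-1}.$$
Consequently,
$$\begin{aligned}2\langle KFy,\Psi y\rangle&\ge2\langle y,KF\Psi_0y\rangle-2\langle KFy,\Psi_1KFy\rangle-\tfrac12\langle y,\Psi_1y\rangle\\&\ge2\langle y,KF(I-F)\Psi_0y\rangle-\tfrac12g(y)^2\ \ge\ -\tfrac12g(y)^2 .\end{aligned}$$
So $\|Jy\|^2-\|Py''\|^2\ge g(y)^2/4$.

*Step 2: this value is not too small.* Lemmas 2(ii) and 5 give $g[BK_J\varphi]\le Cg_0$, and this vector is supported on $\Omega$. Test $f$ against a top eigenvector of $W^{-1/2}$. Lemma 4 and (9) give
$$g(f)\ge wg_0(1/C-C\delta).$$
Also $g(f)\le Cg(y)$, by Lemma 2(ii) and the regularity of $V$. Hence $g(y)\ge wg_0/C$ for large $\ell$.

*Step 3: the members' reaction is negligible.* We have
$$A-h(A,\zeta)=(1-\zeta)A(I+A)(I+(1-\zeta)A)^{-1}.$$
So the two functions $\hat R$ differ by $(1-\zeta)$ times a regular function. Since $\nu[(I-K)\theta]=s[\theta]\le\sqrt2g_0$, Lemma 5 gives $\nu[\varphi-\varphi']\le Cg_0$. Then Lemma 2(iii) gives
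$$\nu[\theta_{\rm out}-\theta_{\rm in}]=\nu\big[B(\varphi-\varphi'-N_J\varphi+N_Q\varphi')\big]\le Cg_0.$$
This vector is supported on $\Omega$. The operator $(I-VK)^{-1}$ commutes with $K$ and has norm at most $2$. Hence $\nu(y'-y'')\le C\delta wg_0$ by (9), and $s(y'')\le Cwg_0$. By (1),
$$\|Py'\|^2\le\|Py''\|^2+C\delta w^2g_0^2 .$$

Together, the three steps give $2\Delta_i(S)\ge w^2g_0^2(1/C-C\delta)$. This is positive for a value of $\ell$ that depends only on $d$. $\square$

### D.4 *Proof of Theorem 4*

Constants now depend only on $d$ and $\chi$. Let $S\ne\varnothing$ and $i\notin S$. Detection odds are superadditive under pooling, so the odds ratio satisfies $k\ge|S|/\chi$.

Equations (4)–(5) split over $\mathcal L_1$ and $\mathcal L_2$, on which every $K_\Gamma$ is a scalar. On $\mathcal L_a$, let $H=\sum_{l\notin S\cup\{i\}}h(A_l,\kappa_l)$, where $\kappa_l$ is firm $l$'s scalar. Then $0\le H\le dI$. The matrices that map the shock to firm $i$'s vector, when it joins and when it stays out, are
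$$Y_a=\big(I+(1-\kappa_J)(A+B)\big)^{-1}\big(I+H+h(A+B,\kappa_J)\big)^{-1},\qquad Y_a'=\mathcal Y(H+h(B,\kappa_Q),\kappa).$$
With $|Y|_a^2=\operatorname{tr}(GY\Sigma_aY^\top)$,
$$\Delta_i(S)=\sum_{a=1,2}\Big[\gamma_a|Y_a|_a^2+\kappa\big(|Y_a|_a^2-|Y_a'|_a^2\big)\Big].\tag{10}$$

*The loss.* Put $Y_a''=\mathcal Y(H+h(B,\kappa_Q),\kappa_J)$. All three matrices have norm at most one, and $|Y_a''|_a\ge|Y_a'|_a$ by Lemma 3. We claim that
$$\|E_i(Y_a-Y_a'')\|\le C\delta(1-\kappa_Q).$$
Here one can always take $\delta=1$, and one can take $\delta=\exp(-\ell/C)$ if $\operatorname{dist}(M_i,\Omega)\ge\ell\ge1$.

The first bound holds because both matrices are within $C(1-\kappa_Q)$ of $(I+H+A+B)^{-1}$. For the second, $A$ and $B$ have disjoint supports, so
$$E_iY_a=E_i\mathcal Y(H+h(B,\kappa_J),\kappa_J).$$
The difference $h(B,\kappa_J)-h(B,\kappa_Q)$ is supported on $\Omega$ and has norm at most $C(1-\kappa_Q)$. Apply the resolvent identity and the series argument for (9). That argument still applies, since $h(B,\cdot)$ only connects markets within $\Omega$. This proves the claim.

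Let $\sigma_*=\omega D^2\max_j(r_j/b_j)$. By (3), $w_a\|\Sigma_a\|\le w_1\sigma_*$. So the second terms in (10) sum to at least $-C\delta w_1\sigma_*\operatorname{tr}G$.

*The gain.* Let $v$ be a unit vector supported on $M_i$, and put $x=Y_1^\top v$, so that $|x|\le1$. The matrix
$$Y_1^{-1}=I+H+A+B+(1-\kappa_J)H(A+B)$$
has norm at most $C$ and connects only markets at distance at most two. Let $\mathcal N$ be the set of markets within distance two of $M_i$. Then $1=(Y_1^{-1}v)^\top x\le C|x_{\mathcal N}|$.

Put $\bar x=\sum_jr_jx_j/\sqrt{b_j}$. Then $\bar x^2\le\max_j(r_j/b_j)$ and
$$x^\top\Sigma_1x=\omega D^2\sum_jr_j\big(x_j/\sqrt{b_j}-\bar x\big)^2.$$
Restricting the sum to $\mathcal N$ and using the triangle inequality gives
$$(x^\top\Sigma_1x)^{1/2}\ge\sigma_*^{1/2}\Big(\frac{|x_{\mathcal N}|}\chi-\Big(\sum_{j\in\mathcal N}r_j\Big)^{1/2}\Big).$$
Since $|\mathcal N|\le C$ and $|\mathcal M|\ge n/d$, the last sum is at most $C/n$. For large $n$, summing over an eigenbasis of $G$ yields $|Y_1|_1^2\ge\sigma_*\operatorname{tr}G/C$.

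*Conclusion.* By (2) and (10),
$$\Delta_i(S)\ge w_1\sigma_*\operatorname{tr}G\,\Big(\frac{|S|}C-C\delta\Big).$$
Taking $\delta=1$ shows that every outsider strictly gains once $|S|$ exceeds a constant. In particular, $\mathcal F$ is an equilibrium for large $n$. For any smaller nonempty $S$ and large $n$, some firm is far enough from $\Omega$ that the right side is positive. Thus the equilibria are exactly $\varnothing$ and $\mathcal F$. $\square$
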